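# Hidden Structure in Noisy-OR Networks by Counting Common Parents

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When some variables of a graphical model are never observed, it is rarely possible to recover the graph exactly. Kearns and Mansour [KM98, Theorem 4.4] found a setting in which this can be done efficiently: two-layer noisy-OR networks with bounded fan-in, one weight value, and a common input bias chosen at random. We give a short and complete proof of their theorem.

Their proof searches through candidate subnetworks and tests each against the data, so it must separate every pair of inequivalent candidates. This takes a uniqueness lemma for the polynomials of a network, a bound from approximation theory, and a union bound over pairs of networks. In [KM98] the first two are stated without proof and the third is sketched.

Our proof needs none of these steps, because it never compares two networks. It rests on two observations:

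- If we can count the common parents of any $k+1$ or fewer outputs, then one pass over the outputs finds all the children of some hidden input.

- An alternating sum of observable log-probabilities equals this count times a known number, which does not depend on the graph.

It remains only to check that $k+1$ explicit functions of the bias are seldom close to zero, which we do by differentiating once. Beyond elementary algebra and calculus, we use only Hoeffding's inequality.

Several ingredients have a history. The division into a query algorithm and its simulation from data follows [KM98], as does the idea of discarding biases at which a polynomial is small. The shrinking-intersection argument that keeps our queries short appears there too, and goes back to the work of Kearns et al. [K94] on noiseless OR gates. For two and three outputs, our alternating sums are, up to sign, the pointwise mutual informations that Arora et al. [AGMR17] use for approximate recovery. Inclusion-exclusion has been used to count common neighbors, and such counts to recover set systems, in other models [KRRA21, GMP21, CSTZ21]. Subtracting hidden variables once they are learned is a technique of [HS13, JHS13]. These later results on noisy-OR networks need the graph to be known or to satisfy further conditions, and we know of no other proof of the Kearns–Mansour theorem. Our contribution is to see that with one weight value the counts can be read off exactly, and that this is enough.

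Section 2 fixes the model. Section 3 recovers the network from counts, and Section 4 obtains the counts from data and proves the theorem.

## 2 Definitions and Preliminaries

A network has hidden binary inputs $X_1,\dots,X_m$ and observed binary outputs $Y_1,\dots,Y_n$. Input $i$ has edges to a set $T_i\subseteq\{1,\dots,n\}$ of outputs, its *children*. The network has *fan-in* $k$ if every output lies in at most $k$ of the $T_i$.

An example is generated as follows. Each input is $0$ with probability $p$, the *bias*, and each edge fails with probability $\eta\in[0,1)$, the *weight*. All these events are independent. An output is $1$ exactly when an edge that has not failed joins it to an input of value $1$.

The learner knows the parameters $m,n,k,p,\eta$ and sees independent draws of the outputs. It must find a *structurally equivalent* network, which means finding the list $T_1,\dots,T_m$ up to order. The sets may be repeated, nested or empty.

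## 3 Common Parent Queries

For a set $A$ of outputs, let
$$P(A)=\{i: A\subseteq T_i\}$$
be its set of common parents. A *Common Parent Query* (CPQ) names a set $A$ with $1\le |A|\le k+1$ and receives the number $|P(A)|$, which is at most $k$.

**Lemma 3.1** *A network of fan-in $k$ can be recovered, up to structural equivalence, with $mn$ CPQ's and $O(k^2mn)$ further steps.*

**Proof:** Start with $A=T=\emptyset$ and $a=k+1$. For $j=1,\dots,n$:

1. Ask for $b=|P(A\cup\{j\})|$.
2. If $b>0$, add $j$ to $T$.
3. If $0<b<a$, also add $j$ to $A$, and set $a=b$.

Every addition to $A$ lowers the positive integer $a$. Hence $|A|\le k$, and the queries are legal.

We claim that $P(T)=P(A)\neq\emptyset$ throughout. This holds at the start, and nothing changes when $b=0$. If $0<b<a$, both sets become the nonempty set $P(A\cup\{j\})$. If $b\ge a$, then $a\le k$, so step 3 has already set $a=|P(A)|$. Thus every member of $P(A)$ is a parent of $j$, and adding $j$ to $T$ leaves $P(T)$ unchanged.

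At the end, take any $i\in P(T)$, so that $T\subseteq T_i$. Since $A\subseteq T_i$ at all times, every $j\in T_i$ received a positive answer and was added to $T$. Therefore $T=T_i$.

Record $T$, delete this input, and repeat, for $m$ passes in all. To answer a query $A\cup\{j\}$ about the remaining network, ask it of the original network and subtract the number of recorded sets containing $A\cup\{j\}$. We store the recorded sets as bit arrays and keep, for each $j$, a list of the at most $k$ that contain it. The subtraction then takes $O(k^2)$ steps. □

## 4 Answering CPQ's from Data

### 4.1 An Alternating Sum for the Counts

Let $Q(B)$ be the probability that all outputs in $B$ are $0$, and write
$$f_t(p)=p+(1-p)\eta^t,\qquad f_0=1 .$$
The outputs in $B$ are all $0$ exactly when each input either is $0$ or has all its edges into $B$ fail. By independence we get the familiar formula [H90, KM98]
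$$Q(B)=\prod_{i=1}^m f_{|B\cap T_i|}(p). \tag{1}$$
For $r\ge1$ and $0<p\le 1$, define
$$c_r(p)=\sum_{t=0}^r(-1)^t\binom rt\ln f_t(p).$$
The learner can compute this number from $p$ and $\eta$.

**Lemma 4.1** *For every nonempty set $A$ of outputs,*
$$\sum_{B\subseteq A}(-1)^{|B|}\ln Q(B)=c_{|A|}(p)\,|P(A)|. \tag{2}$$

**Proof:** By (1), input $i$ contributes $\sum_{B\subseteq A}(-1)^{|B|}\ln f_{|B\cap T_i|}(p)$ to the left side. If $A\subseteq T_i$, this is $c_{|A|}(p)$. Otherwise, pick $j\in A\setminus T_i$. For each $B$ not containing $j$, the terms for $B$ and $B\cup\{j\}$ cancel, so the contribution is $0$. □

### 4.2 Most Biases Are Good

We intend to divide (2) by $c_{|A|}(p)$, so we need this number to be seldom small.

**Lemma 4.2** *For $r\ge 1$ and $0<\epsilon\le1$, the set of $p\in(0,1]$ with $|c_r(p)|<\big((1-\eta)\epsilon/2\big)^r$ has measure at most $3r\epsilon$.*

**Proof:** We have
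$$c_r'(p)=\sum_{t=1}^r(-1)^t\binom rt\frac{1-\eta^t}{f_t(p)} .$$
Each $f_t$ is linear, so $G=c_r'\,f_1\cdots f_r$ is a polynomial of degree less than $r$. On $(0,1]$ we have $0<f_t\le1$, and hence $|c_r'|\ge|G|$. Since $f_t(1)=1$, the binomial theorem gives $G(1)=-(1-\eta)^r\ne0$.

Remove from $(0,1]$ all points at distance less than $\epsilon$ from a complex root of $G$. This removes measure at most $2r\epsilon$ and leaves at most $r$ intervals. For a remaining point $p$ and a root $z$,
$$|1-z|\le 1+|p-z|\le (2/\epsilon)\,|p-z| .$$
Factoring $G$ over its roots, with multiplicity, gives
$$|c_r'(p)|\ \ge\ |G(1)|\prod_z\frac{|p-z|}{|1-z|}\ \ge\ (1-\eta)^r(\epsilon/2)^{r-1}.$$
Call the last quantity $s$, so that the threshold in the lemma is $s\epsilon/2$. By the mean value theorem, two points of one remaining interval at which $|c_r|<s\epsilon/2$ are less than $\epsilon$ apart. The remaining intervals therefore contribute measure at most $r\epsilon$. □

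### 4.3 Putting the Pieces Together

We measure time on the usual random access machine with words of logarithmic length.

**Theorem 4.3** *There is an algorithm with the following property. Let $N$ be any noisy-OR network with $m$ inputs, $n$ outputs, fan-in $k$ and one weight value $\eta\in[0,1)$. Let $0<\delta<1$, and let the bias $p$ be uniform in $[0,1]$. With probability at least $1-\delta$ over $p$ and the sample, the algorithm returns a network structurally equivalent to $N$. It reads at most $F\log_2(n+1)$ examples and then runs for at most $Fmn$ steps, where*
$$F=\left(\frac{2k}{\delta(1-\eta)}\right)^{O(k^2)} .$$

**Proof:** Put
$$d=k+1,\qquad \epsilon=\frac{\delta}{8d^2},\qquad \gamma=\Big(\frac{(1-\eta)\epsilon}{2}\Big)^{d},\qquad q=\epsilon^{kd},\qquad \tau=\frac{q\gamma}{2^{d+3}} .$$
Draw $M=\lceil\tau^{-2}\ln(4(n+1)^d/\delta)\rceil$ examples, and let $\hat Q(B)$ denote the fraction of them in which all outputs in $B$ are $0$. Run the algorithm of Lemma 3.1, answering a query $A$ with the integer nearest to
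$$\frac1{c_{|A|}(p)}\sum_{B\subseteq A}(-1)^{|B|}\ln\hat Q(B). \tag{3}$$
Give up if an operation is undefined or the time bound is exceeded.

*Correctness.* By Lemma 4.2, except with probability $\epsilon+3d^2\epsilon\le\delta/2$, we have $p\ge\epsilon$ and $|c_r(p)|\ge\gamma$ for all $1\le r\le d$. Fix such a $p$.

Hoeffding's inequality [H63] says that the mean of $M$ independent copies of a $\{0,1\}$-valued variable differs from its expectation by more than $\tau$ with probability at most $2e^{-2M\tau^2}$. There are at most $(n+1)^d$ sets $B$ with $|B|\le d$. So, except with probability $\delta/2$, all of them satisfy $|\hat Q(B)-Q(B)|\le\tau$.

For such a $B$, at most $kd$ factors in (1) differ from $1$, and each is at least $p$. Hence $Q(B)\ge q$ and $\hat Q(B)\ge q/2$, and their logarithms differ by at most $2\tau/q$. By Lemma 4.1, the number (3) differs from $|P(A)|$ by at most
$$\frac{2^d\cdot 2\tau}{q\gamma}=\frac14 .$$
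Working to $O(\log(1/\tau))$ bits of precision keeps the total error below $1/2$. Thus every query is answered correctly, and Lemma 3.1 recovers the network.

*Running time.* The quantity $1/\tau$ has the form stated for $F$, which gives the bound on $M$. There are $mn$ queries, each using at most $2^d$ frequencies. While reading the sample, pack the $M$ values of each output into words of $w=\lceil\log_2(n+1)\rceil$ bits. Using bitwise OR and a table of bit counts of size $O(n)$, each frequency costs $O(d\lceil M/w\rceil)$ operations. Since $M/w$ is bounded by a quantity of the form $F$, the time bound follows. □

This proves Theorem 4.4 of [KM98]. For each $k$, the time is polynomial in $m$, $n$, $1/\delta$ and $1/(1-\eta)$, and the dependence on $1/p$ and $1/\eta$ allowed there is not needed. That theorem also gives the closed form $mn(1/p\eta)^{k^c}$, which suppresses $\delta$ and $1-\eta$. For fixed $\delta,\eta\in(0,1)$ we have $\ln F=O(k^2\log 2k)$, so our $Fmn$ is $O\big(mn(1/p\eta)^{k^3}\big)$.

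Reading the sample fits within the same bound when $m\ge\log n$, and no algorithm can make do with $o(\log n)$ examples. To see this, take $m=k=1$ and a uniformly random $T_1$. Even given the values of $X_1$, each output independently has probability at least $\eta^M/2$ of being a child that never fires. The best guess for a silent output is that it is not a child, so any learner succeeds with probability at most $(1-\eta^M/2)^n$.

Finally, some biases really must be excluded. At $\eta=1/4$ and $p=1/9$ we have $(f_1,f_2,f_3)=(1/3,1/6,1/8)$, and so $c_3=0$. The inequivalent networks
$$\emptyset,\ \{1,2\},\ \{1,3\},\ \{2,3\}\qquad\text{and}\qquad\{1\},\ \{2\},\ \{3\},\ \{1,2,3\}$$
then both have $Q(B)=1/9,\ 1/54,\ 1/216$ for $|B|=1,2,3$. By inclusion-exclusion, their output distributions coincide.
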